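\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=0.95in]{geometry}
\usepackage{enumitem,microtype,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}

\title{Robust Dedicated Actuator Placement with an Exponent\\
Nearly Linear in the Matching Deficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the cheapest choice of dedicated actuators that keeps a
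linear system structurally controllable when up to $k$ vulnerable
actuators fail. For fixed $k$, the published fixed-parameter
algorithms have an exponent at least quadratic in the matching
deficiency $d$ of the state graph. We give a randomized exact
algorithm whose running time is $2^{O(k^2d\log(d+1))}$ times a
polynomial, for every directed state graph, nonnegative costs, and
any mixture of safe and vulnerable locations. Under the randomized
Exponential Time Hypothesis (ETH), the exponent $d\log d$ is optimal
for this weighted problem for every fixed $k\ge6$. The algorithm comes
from a deterministic one for weighted fault-tolerant bases of
rank-$r$ matroids represented over finite fields of fixed
characteristic and arbitrary size. Its exponent is
$O(k^2r\log(r+1))$. In characteristic two we prove, under ETH, that
this exponent cannot be multiplied by a sufficiently small constant.
The main tool is an identity modulo Frobenius powers. It lets a
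dynamic program evaluate a polynomial at the solution of a linear
system while the columns of the system are chosen one at a time.
\end{abstract}

\section{Introduction}
Structural controllability decides from the zero pattern of a linear
system whether almost all of its realizations are
controllable~\cite{Lin}. A smallest set of dedicated inputs with this
property can be found in polynomial time~\cite{PKA}. The problem
becomes NP-hard once the property has to survive actuator failures,
so it is natural to ask which features of a network make exact
optimization possible, and at what price.

Wang and Dong~\cite{WD} identified such a feature. It is the number
$d$ of states left uncovered by a maximum matching of the state graph.
They express robustness against $k$ failures through fault-tolerant
spanning in a matroid of rank $d$, and obtain an exact randomized
algorithm with exponent $O(kd(d+k)\log(d+1))$. This extends an
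algorithm of Kundu, Nandi, and Saurabh~\cite{KNS} for represented
matroids.

The term $d^2$ in this exponent is not explained by the size of a
solution, since $(k+1)d$ actuators suffice to meet the spanning
requirement. It arises because each failure is tested by its own
determinant, and the product of these determinants is stored as a
polynomial in about $d^2$ matrix entries. The question is whether
the quadratic term belongs to the problem or to this encoding.

We remove the quadratic term and give two lower bounds for what
remains. Table~\ref{tab:results} summarizes the results.

\begin{enumerate}[leftmargin=*]
\item For rank-$r$ matroids represented over a finite field of fixed
characteristic, we find an optimum deterministically with exponent
$O(k^2r\log(r+1))$, whatever the size of the field
(Theorem~\ref{thm:linear}). All failures are tested by one polynomial
in the solution of a linear system with $kr$ unknowns. Modulo
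Frobenius powers, this test has a description in $O(kr)$ variables
that changes linearly when a column is added. For actuator placement
we obtain a one-sided randomized algorithm with exponent
$O(k^2d\log(d+1))$ (Theorem~\ref{thm:control}).

\item For every fixed $k\ge6$, weighted actuator placement needs
exponent $\Omega(d\log d)$ under ETH, even when all locations are
vulnerable (Theorem~\ref{thm:lower-control}). The reduction uses a
constant amount of deficiency to compare two words of
$\Theta(\log d)$ bits.

\item For weighted represented matroids in characteristic two, the
factor $k^2$ is also necessary under ETH
(Theorem~\ref{thm:lower-linear}). Here a dense coset of a BCH code
lets a constant amount of rank compare $\Theta(k)$ pairs of words,
each of $\Theta(k\log r)$ bits. The hard instances have $r$ much
larger than $k$.
\end{enumerate}

\begin{table}[htbp]
\centering\small
\caption{Exponents of the parameter dependence for the weighted
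problems. The algorithms for state graphs are randomized. The lower
bounds assume ETH, or its randomized form for randomized algorithms.}
\label{tab:results}
\begin{tabular}{@{}lll@{}}
\toprule
 & State graphs & Finite fields of characteristic two\\
\midrule
Earlier algorithm & $O(kd(d+k)\log(d+1))$~\cite{WD}
 & $O(kr(r+k)\log(r+1))$~\cite{KNS}\\
New algorithm & $O(k^2d\log(d+1))$ & $O(k^2r\log(r+1))$\\
Lower bound & $\Omega(d\log d)$, each fixed $k\ge6$
 & $\Omega(k^2r\log r)$, with $r\gg k$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Bentert, Fomin, Golovach, and Morelle~\cite{BFGL} introduced
fault-tolerant bases and proved the unweighted problem
fixed-parameter tractable in $r+k$. Kundu et al.~\cite{KNS} added
costs and safe elements. Besides the bound in the table, which holds
over every field, they give an algorithm for independence oracles.
Its exponent is $O(k\log(k+1))$ for fixed $r$, so it remains
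preferable when $k$ is much larger than $r$. For fixed $k$, their
exponent is quadratic in $r$ even over a fixed finite field. We use
their moment vectors and polynomial filters, and we take the group
counters and the rank-checked sampling from~\cite{WD}. Keeping a
cheapest linear basis of partial solutions is the method of
representative families~\cite{BCKN,FLPS}.

Our algebraic identity starts from Glynn's formula for the
$(p-1)$st power of a determinant in characteristic $p$~\cite{Glynn};
see also Lenstra~\cite{Lenstra}. Algebras in which linear forms have
square zero are a standard tool for testing linear independence in
parameterized algorithms~\cite{Koutis,Williams,EKW}. The step added
here is to use higher Frobenius powers and an inhomogeneous system,
so that the algebra also records the solution of the system.

The lower bounds group a formula into a few long lists, as
in~\cite{PW}. The first one guesses multiplicities in the manner of
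Cygan et al.~\cite{Cygan}. The second uses the locally dense codes of
Dumer, Micciancio, and Sudan~\cite{DMS}. Versions based on BCH codes
appear in~\cite{EvenSet,HLLO}, and Cheng and Wan~\cite{CW} construct
such codes with character sums. We prove the variant that we need.

Section~\ref{sec:model} recalls the model.
Section~\ref{sec:algorithm} gives the algorithms.
Sections~\ref{sec:lower-control} and~\ref{sec:lower-linear} prove the
lower bounds, and Section~\ref{sec:conclusion} discusses the cases
that remain.

\section{System model and matroid formulation}\label{sec:model}
\subsection{Robust placements}
Let $E$ index the $n$ states of a system $\dot x=Ax+B_Pu$. Each entry
of $A$ is either zero or an independent free parameter. The
\emph{state graph} has an arc $j\to i$ when $A_{ij}$ is free. A
\emph{placement} $P\subseteq E$ gives each of its states one input
that acts on that state alone. We are given nonnegative costs $w_e$
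and a set $V\subseteq E$ of \emph{vulnerable} locations; the other
locations are \emph{safe}. A set $F\subseteq P\cap V$ with $|F|\le k$
is a \emph{permitted failure}. The placement is \emph{$k$-robust} if
$P\setminus F$ makes the system structurally controllable for every
permitted failure $F$.

Call $I\subseteq E$ \emph{matchable} if its vertices can be assigned
pairwise distinct in-neighbors in the state graph, where a self-loop
makes a vertex its own in-neighbor. The matchable sets form a
transversal matroid $\mathcal T$. Its dual $M=\mathcal T^*$ has rank
$d$, the \emph{matching deficiency}. A set spans $M$ exactly when its
complement is matchable.

In any matroid, we call $P$ \emph{resilient} if $P\setminus F$ spans
for every permitted failure $F$. We say that $P$ \emph{protects} a
set $S$ if $P\cap S$ contains a safe element or at least $k+1$
vulnerable ones.

\begin{proposition}[{\cite[Proposition~2.2]{WD}}]\label{prop:control}
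A placement is $k$-robust if and only if it is resilient in $M$ and
protects every source strongly connected component of the state graph.
\end{proposition}

\subsection{Represented matroids}
The placement problem is thus an instance of the following problem,
once a representation of $M$ is available.

\begin{problem}[Resilient spanning with groups]\label{prob:linear}
The input consists of columns $a_e\in K^r$, $e\in E$, that span $K^r$
over a field $K$, nonnegative costs, a vulnerable set, an integer $k$,
and disjoint nonempty subsets of $E$ called groups. Find a cheapest
resilient set that protects every group, or report that none exists.
\end{problem}

Without groups this is the weighted nonuniform fault-tolerant basis
problem of~\cite{KNS}. We write $n=|E|$ and let $\ell$ be the binary
length of the input. A finite field is given by an irreducible
polynomial over its prime field. Rank zero and $k=0$ are
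polynomial-time cases~\cite[Theorems~5.1 and~5.2]{WD}, so we assume
$r,d,k\ge1$. Logarithms are binary.

\begin{lemma}[{\cite[Lemma~4.1]{WD}; see also~\cite{BFGL,KNS}}]
\label{lem:small}
In a matroid of rank $r$, every resilient set has a resilient subset
with at most $(k+1)r$ elements.
\end{lemma}

\section{Exact optimization in positive characteristic}
\label{sec:algorithm}
A small resilient set consists of a basis and at most $kr$ spare
columns. We first express its resilience through the solution of one
linear system. We then show how to test this solution without
storing the system.

\subsection{One polynomial for all failures}
A \emph{profile} consists of $r$ basis slots, $\kappa\le kr$ spare
slots, and a status, safe or vulnerable, for each slot. Fix a profile
and distinct elements $T_1,\ldots,T_\kappa$ of $K$. Put
\[
 \tau_j=(1,T_j,\ldots,T_j^{k-1}),\qquad N_F=(6r)^k.
\]
Suppose that the slots are filled by distinct elements of the
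prescribed statuses, with columns $b_1,\ldots,b_r$ in the basis slots
and $z_1,\ldots,z_\kappa$ in the spare slots. Using indeterminates
$u=(u_1,\ldots,u_\kappa)$, define the $r\times r$ and $r\times k$
matrices
\begin{equation}\label{eq:BZ}
 B=[\,b_1\ \cdots\ b_r\,],\qquad Z=\sum_{j=1}^{\kappa}u_jz_j\tau_j.
\end{equation}
Let $\Lambda$ be an $r\times k$ matrix of indeterminates with rows
$\Lambda_i$. The next lemma is the moment construction of~\cite{KNS},
written in the coordinates of $B$.

\begin{lemma}\label{lem:test}
There is a polynomial $G\in K[\Lambda]$, independent of the columns,
such that for every filling with $B$ invertible, the elements in the
slots are resilient if and only if $G(B^{-1}Z)\ne0$ in $K[u]$. Both
$G$ and $G(B^{-1}Z)$ have degree at most $N_F$ in each indeterminate.
\end{lemma}
\begin{proof}
A failure that spares all basis slots is harmless. Every other
permitted failure is a pair $(I,J)$, where $I\ne\varnothing$ is a set
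of vulnerable basis slots, $J$ is a set of vulnerable spare slots, and
$|I|+|J|\le k$. The number of pairs is at most
\begin{equation}\label{eq:count}
 \sum_{i=0}^k\binom{(k+1)r}{i}
 \le\Bigl(\frac{3(k+1)r}{k}\Bigr)^k\le N_F.
\end{equation}
Let $f_J(t)=\prod_{j\in J}(t-T_j)$. The polynomials $t^hf_J(t)$ with
$0\le h<|I|$ have degree less than $k$. Their coefficient vectors are
the columns of a $k\times|I|$ matrix $C_{I,J}$, and
\[
 \tau_jC_{I,J}=f_J(T_j)\,(1,T_j,\ldots,T_j^{|I|-1}).
\]
With a subscript $I$ denoting restriction to the rows in $I$, put
\[
 G(\Lambda)=\prod_{(I,J)}\det(\Lambda_IC_{I,J}).
\]
By the Cauchy--Binet formula, the factor for $(I,J)$ takes at
$\Lambda=B^{-1}Z$ the value
\[
 \sum_{\substack{U\subseteq\{1,\ldots,\kappa\}\\|U|=|I|}}
 \det\bigl[(B^{-1}z_j)_I\bigr]_{j\in U}\;
 \det\bigl[T_j^h\bigr]_{j\in U,\,0\le h<|I|}\;
 \prod_{j\in U}u_jf_J(T_j).
\]
Different sets $U$ contribute different monomials. The Vandermonde
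determinants are nonzero, and $f_J(T_j)=0$ exactly for $j\in J$. The
sum is therefore nonzero exactly when the vectors $(B^{-1}z_j)_I$,
$j\notin J$, span $K^I$. This says that the surviving spare columns
span the quotient by the surviving basis columns. Since $K[u]$ is an
integral domain, the product tests all failures together. Each factor
is multilinear before and after the substitution, which gives the
degree bounds.
\end{proof}

\subsection{Solving a linear system modulo Frobenius powers}
Suppose that $K$ had slightly more than $N_F$ elements. We could then
guess numerical values of $u$ and $\Lambda$ with $G(\Lambda)\ne0$, and
search for a filling with $B$ invertible and $B\Lambda-Z=0$ by
tabulating partial sums in $K^{r\times k}$. For a state graph,
however, the usual random representation uses a field that grows with
$n$. We replace the table by a vector space whose dimension does not
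depend on $|K|$.

Let $K$ have characteristic $p>0$ and let $q$ be a power of $p$. Let
$X$ be a second $r\times k$ matrix of indeterminates. Define $R$ as
the quotient of $K[X,\Lambda,u]$ by the $q$th powers of all its
indeterminates, and let $R_u=K[u]/(u_1^q,\ldots,u_\kappa^q)$. Raising
to the $q$th power is additive, so
\begin{equation}\label{eq:frobenius}
 y^q=0\text{ in }R\quad\text{for every homogeneous linear form }y.
\end{equation}
For an $r\times k$ matrix $Y$ write
\[
 \Omega(Y)=\prod_{i,h}Y_{ih}^{\,q-1}.
\]
Let $G=\sum_\alpha G_\alpha\Lambda^\alpha$ be any polynomial of degree
less than $q$ in each indeterminate. Put
$\bar\alpha_{ih}=q-1-\alpha_{ih}$. We define a $K$-linear map
$\Phi_G\colon R\to R_u$ by first setting $X=0$ and then sending each
monomial $\Lambda^{\bar\alpha}u^\beta$ to $G_\alpha u^\beta$.

\begin{lemma}[Evaluation at the solution]\label{lem:frobenius}
For every invertible $B\in K^{r\times r}$ there is a nonzero
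$c_B\in K$ such that, for every $r\times k$ matrix $Z$ of homogeneous
linear forms in $u$,
\[
 \Phi_G\bigl(\Omega(X+B\Lambda-Z)\bigr)=c_B\,G(B^{-1}Z)
 \quad\text{in }R_u.
\]
\end{lemma}
\begin{proof}
Let $Y$ be a matrix of new indeterminates. The polynomial $\Omega(BY)$
is homogeneous of degree $rk(q-1)$. The only monomial of this degree
with all exponents below $q$ is $\Omega(Y)$. Hence, for some scalar
$c_B$ and polynomials $H_{ih}$,
\begin{equation}\label{eq:glynn}
 \Omega(BY)=c_B\,\Omega(Y)+\sum_{i,h}Y_{ih}^q\,H_{ih}(Y).
\end{equation}
If $c_B$ were zero, replacing $Y$ by $B^{-1}Y$ would put $\Omega(Y)$
in the ideal generated by the $q$th powers of linear forms. This ideal
is generated by the $Y_{ih}^q$ and does not contain $\Omega(Y)$. Thus
$c_B\ne0$.

Put $\Lambda^*=B^{-1}Z$ and substitute $Y=\Lambda-\Lambda^*$
in~\eqref{eq:glynn}. The last sum vanishes in $R$
by~\eqref{eq:frobenius}. Dividing the polynomial identity
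$(y-z)^q=y^q-z^q$ by $y-z$ gives
$(y-z)^{q-1}=\sum_{a=0}^{q-1}y^{q-1-a}z^a$. Applying this to each
entry, we get
\[
 \Omega(B\Lambda-Z)=c_B\,\Omega(\Lambda-\Lambda^*)
 =c_B\sum_{\alpha}\Lambda^{\bar\alpha}(\Lambda^*)^\alpha
 \quad\text{in }R,
\]
where $\alpha$ ranges over $\{0,\ldots,q-1\}^{r\times k}$. The entries
of $\Lambda^*$ involve only $u$, so $\Phi_G$ maps the right side to
$c_B\sum_\alpha G_\alpha(\Lambda^*)^\alpha$.
\end{proof}

Glynn's formula~\cite{Glynn,Lenstra} identifies the constant as
$c_B=(\det B)^{k(q-1)}$. The algorithm needs only $c_B\ne0$.

\begin{example}[Three columns in the plane]
Take $p=2$, $q=4$, $r=2$, $k=\kappa=1$, and $G=\Lambda_1\Lambda_2$.
For independent columns $b,b'$ and a spare column $z$, the lemma,
Glynn's formula, and Cramer's rule show that the coefficient of
$\Lambda_1^2\Lambda_2^2u^2$ in
\[
 \prod_{i=1}^2(b_i\Lambda_1+b'_i\Lambda_2+z_iu)^3
\]
is $\det(b,b')\det(z,b')\det(b,z)$. Here the subscript $i$ denotes a
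coordinate. This one coefficient tests all three single failures.
\end{example}

\subsection{Algorithm and guarantee}
From now on $q$ is the least power of $p$ greater than $N_F$, and $G$
is the polynomial of Lemma~\ref{lem:test}. Order the elements so that
each group is consecutive. A \emph{partial solution} takes one action
on each element of a prefix. It skips the element, buys it without
using a slot, or buys it and places it in an empty slot of the same
status. It must protect every group contained in the prefix.

The \emph{state} of a partial solution consists of its set of filled
slots and a counter for the current group. A vulnerable purchase in
that group adds one to the counter, a safe purchase adds $k+1$, and
the counter is capped at $k+1$. It must equal $k+1$ at the end of the
group and is then reset. The \emph{signature} of a partial solution
$W$ is
\[
 \sigma(W)=\Omega\Bigl(X+\sum_{i\text{ filled}}b_i\Lambda_i
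   -\sum_{j\text{ filled}}u_jz_j\tau_j\Bigr)\otimes\omega
 \ \in\ R\otimes_K{\textstyle\bigwedge}K^r,
\]
where $\omega$ is the exterior product of the columns in the filled
basis slots, in order of placement. We call $W$ \emph{accepting} if it
has processed all elements, has filled all slots, and satisfies
$(\Phi_G\otimes\mathrm{id})(\sigma(W))\ne0$.

\begin{algorithm}[Frobenius compression]\label{alg:main}
For each profile, start with the empty partial solution and perform
the following steps for each element in turn.
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Extend every retained partial solution by every valid action.
\item In each state, scan the extensions by nondecreasing cost. Retain
one exactly when its signature lies outside the span of the signatures
already retained in that state.
\end{enumerate}
Return the purchased set of a cheapest retained accepting solution
over all profiles. If there is none, report infeasibility.
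\end{algorithm}

\begin{theorem}[Represented matroids]\label{thm:linear}
Over a finite field of characteristic $p$, Problem~\ref{prob:linear}
can be solved deterministically in
\[
 2^{O(k^2r\log(r+1))}\,p^{O(kr)}\poly(n,\ell)
\]
bit operations. For fixed $p$ this is
$2^{O(k^2r\log(r+1))}\poly(n,\ell)$, whatever the size of the field.
\end{theorem}
\begin{proof}
If $|K|<kr$, pass to the smallest extension with at least $kr$
elements, found by exhaustive search. This does not change the
matroid, and it provides the elements $T_j$.

\paragraph{Acceptance.}
Suppose that all slots are filled. If $B$ is singular, then
$\omega=0$. Otherwise $\omega\ne0$, and Lemma~\ref{lem:frobenius} gives
\[
 (\Phi_G\otimes\mathrm{id})(\sigma(W))=c_B\,G(B^{-1}Z)\otimes\omega.
\]
The polynomial $G(B^{-1}Z)$ has degree less than $q$ in each $u_j$, so
it vanishes in $R_u$ only if it vanishes in $K[u]$. By
Lemma~\ref{lem:test}, the test succeeds exactly when $B$ is invertible
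and the elements in the slots are resilient. A superset of a resilient
set is resilient, so every accepting solution is feasible. Conversely,
Lemma~\ref{lem:small} shows that every feasible set is the purchased
set of an accepting solution for some profile.

\paragraph{Compression.}
Each action changes the signature by a linear map that depends only on
the action and the element. Placing $e$ in basis slot $i$ substitutes
$X+a_e\Lambda_i$ for $X$ and replaces $\omega$ by $\omega\wedge a_e$.
Placing it in spare slot $j$ substitutes $X-u_ja_e\tau_j$ for $X$.
These substitutions are well defined on $R$ by~\eqref{eq:frobenius}.
The other actions leave the signature unchanged.

We claim that, after each element, the signature of every partial
solution $W$ is a linear combination of signatures of retained
solutions that have the same state and cost no more than $W$. This
holds initially. Suppose that $W$ extends $W'$ by some action, and
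write $\sigma(W')$ as such a combination. The state determines whether
the action is valid and which state it produces. We may therefore
apply the action to every term. By linearity, $\sigma(W)$ is a
combination of signatures generated in Step~1, in the state of $W$ and
at no greater cost. By Step~2, each of these lies in the span of
retained signatures of no greater cost. This proves the claim.

Apply the claim to a cheapest accepting solution. Since
$\Phi_G\otimes\mathrm{id}$ is linear, it is nonzero on some retained
term. That term is accepting and has optimal cost.

\paragraph{Complexity.}
The signature space has dimension
\[
 \Delta=2^rq^{2kr+\kappa}\le2^r\bigl(p(6r)^k\bigr)^{3kr}.
\]
There are $2^{O(kr)}$ profiles and states, and each state retains at
most $\Delta$ solutions. Expanding $G$, performing a substitution, and
testing linear independence each take $\poly(\Delta)$ field
operations. Field operations and cost comparisons take polynomial
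time.
\end{proof}

The theorem also applies to rational representations with short
entries.

\begin{corollary}\label{cor:rational}
Over $\mathbb Q$, if the columns have integer entries of absolute
value at most $2^\beta$ with $\beta\ge2$, then
Problem~\ref{prob:linear} can be solved deterministically in
$2^{O(k^2r\log(r+1))}\beta^{O(kr)}\poly(n,\ell)$ time.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:small} and~\eqref{eq:count}, the resilience of an
optimum is certified by at most $N_F$ nonzero minors, each of absolute
value at most $(r2^\beta)^r$. At most
$\Pi=\lceil N_Fr(\beta+\log r)\rceil$ primes divide their product.
Reduce the matrix modulo each of the first $\Pi+1$ primes, all of
which are $O(\Pi^2)$, and apply Theorem~\ref{thm:linear} whenever the
rank is still $r$. Every set found is feasible over $\mathbb Q$, and
one of the primes preserves an optimum.
\end{proof}

\subsection{Application to state graphs}
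The sampling argument of~\cite[Theorem~5.2]{WD} is carried out over
$\mathbb Q$. It works equally well in characteristic two.

\begin{theorem}[Actuator placement]\label{thm:control}
Given any directed state graph, nonnegative costs, a vulnerable set,
a failure budget $k$, and $0<\delta<1$, a randomized algorithm running
in
\[
 2^{O(k^2d\log(d+1))}\poly(n,\ell,\log(1/\delta))
\]
time returns a minimum-cost $k$-robust placement with probability at
least $1-\delta$ whenever one exists. It never returns a placement
that is not $k$-robust.
\end{theorem}
\begin{proof}
Let $a$ be the least number of the form $2\cdot3^j$ with
$a\ge n+\log(n/\delta)$. The polynomial $t^a+t^{a/2}+1$ is irreducible
over $\F_2$~\cite{vL} and defines $K=\F_{2^a}$. Form an $n\times n$
matrix with an independent uniform element of $K$ in position $(j,i)$
for each arc $j\to i$, and zeros elsewhere.

A nonzero minor contains a matching, so every independent set of
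columns is matchable. Conversely, each basis of $\mathcal T$ has a
minor that is a nonzero polynomial of degree at most $n$ in the random
entries. By the Schwartz--Zippel lemma~\cite{Schwartz}, all bases of
$\mathcal T$ remain independent with probability at least
$1-2^nn/|K|\ge1-\delta$.

Stop if the rank is less than $n-d$. Otherwise a basis of the kernel
forms the rows of a $d\times n$ matrix that represents the dual of the
sampled matroid. Every basis of this dual is a basis of $M$, and on
the event above the two matroids are equal. Apply
Theorem~\ref{thm:linear} with the source components as groups.
Proposition~\ref{prop:control} gives both assertions.
\end{proof}

\section{A lower bound for state graphs}\label{sec:lower-control}
Call a CNF formula \emph{sparse} if every clause has at most three
literals and every variable has at most three occurrences. By the
sparsification lemma~\cite{IPZ} and the usual splitting of
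variables~\cite{Tovey}, ETH gives a constant $\varepsilon_0>0$ such
that satisfiability of sparse formulas with $N$ variables cannot be
decided in $O(2^{\varepsilon_0N})$ time. Our reductions are
deterministic. Under randomized ETH, both lower bounds therefore hold
for bounded-error algorithms as well.

\subsection{Agreement between rows and columns}
\begin{lemma}\label{lem:agreement}
Let a sparse formula have $N$ variables, let $1\le m\le N^{1/5}$ be an
integer, and put $L=\lceil15N/m^2\rceil$. In $2^{O(N/m)}$ time one can
construct lists $\mathcal A_i$ and $\mathcal B_j$, for $i,j\in\Z_m$,
of maps $\Z_m\to\{0,1\}^L$, such that the formula is satisfiable if
and only if there are $x_i\in\mathcal A_i$ and $y_j\in\mathcal B_j$
with
\begin{equation}\label{eq:agree}
 x_i(j)=y_j(i)\qquad(i,j\in\Z_m).
\end{equation}
\end{lemma}
\begin{proof}
Split the variables evenly among $m$ rows. Each row has at most $6N/m$
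occurrences. The type of a clause is the sequence of rows of its
variables, so there are at most $3m^3$ types. Deal the clauses of each
type cyclically among $m$ columns. Then the variables of row $i$ have
at most $6N/m^2+9m^3\le L$ occurrences in the clauses of column $j$.

The string in cell $(i,j)$ lists a truth value for each of these
occurrences and is padded with zeros. Let $\mathcal A_i$ contain the
fillings of row $i$ that give equal values to all occurrences of each
variable. Let $\mathcal B_j$ contain the fillings of column $j$ that
satisfy its clauses. Then~\eqref{eq:agree} describes a satisfying
assignment. Each list is found by examining $2^{mL}$ maps.
\end{proof}

We call $j-i$ the \emph{shift} of cell $(i,j)$. The $m$ cells of a
given shift meet each row and each column once.

\subsection{Testing agreement with six failures}
\begin{lemma}\label{lem:paths}
Suppose that every vertex of a state graph either has a self-loop or
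is a sink, meaning that it has no outgoing arc. Then $d$ is the number
of sinks. A set $P$ spans $M$ if and only if there are vertex-disjoint
paths, possibly of length zero, from $P$ to all the sinks.
\end{lemma}
\begin{proof}
The self-loops match all nonsinks, and no sink is an in-neighbor. This
gives the value of $d$. If $E\setminus P$ is matchable, start at each
sink and follow the assigned in-neighbors until $P$ is reached. The
assignment is injective and never selects a sink, so these walks
neither repeat a vertex nor meet. Conversely, given the paths, assign
to each noninitial path vertex its predecessor, and use the self-loops
at vertices outside the paths.
\end{proof}

\begin{theorem}\label{thm:lower-control}
Assume ETH. There is an $\varepsilon>0$ such that, for every fixed
$k\ge6$, minimum-cost $k$-robust placement cannot be solved in
$2^{\varepsilon d\log d}\poly(n)$ time. This holds even if all
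locations are vulnerable, there is one source component, and the costs
are integers between $0$ and $d$.
\end{theorem}
\begin{proof}
Take a sparse formula with $N$ variables, where $N$ is large. Apply
Lemma~\ref{lem:agreement} with the largest $m=2^\mu$ such that
$m^5\le N$. After padding, regard each cell as
$\lambda=\lceil L/\mu\rceil$ \emph{words} from $\{0,\ldots,m-1\}$.
Then $m^2\lambda=O(N/\log N)$.

\paragraph{Ports and options.}
For each shift $s$ and word position $h$, create a \emph{block}
$(s,h)$ of $m$ ordered \emph{ports} of shift $s$. A \emph{decoder}
labels the ports with words, in nondecreasing order within each block.
There are at most $4^{m^2\lambda}=2^{o(N)}$ decoders. We construct one
placement instance for each of them.

An \emph{option} of row $i$ selects one port from every block, subject
to the following condition: taking the label selected in block $(s,h)$
as word $h$ of $x(i+s)$ must give a map $x\in\mathcal A_i$. Options of
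column $j$ are defined likewise, using $y(j-s)$ and $\mathcal B_j$.
Each row or column has at most $m^{m\lambda}=2^{O(N/m)}$ options.

A choice of one option for every row and column is \emph{covering} if
each port is selected by exactly one row and exactly one column. It is
\emph{consistent} if, in addition, each port of shift $s$ selected by
row $i$ is selected by column $i+s$. A consistent choice
satisfies~\eqref{eq:agree}. Conversely, given a solution
of~\eqref{eq:agree}, sort for each $(s,h)$ the words in position $h$
of the cells of shift $s$. This produces a decoder and a consistent
choice for it.

\paragraph{The state graph.}
We first define a digraph $D$ with two kinds of sinks. The
\emph{guards} are one sink for each row, one for each column, and a
row guard and a column guard for each port. The \emph{tests} are one
row test and two column tests for each port, and a pair test $(s,i,j)$
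for all $s,i,j\in\Z_m$ with $j\ne i+s$. The tests of a port have its
shift, and the pair test $(s,i,j)$ has shift $s$. The other vertices
are as follows.
\begin{itemize}[leftmargin=*]
\item There are three kinds of \emph{hubs}. A global hub has arcs to
all tests. Each shift has a hub with arcs to the tests of that shift.
Each port has a hub with arcs to its three tests.
\item Each hub has $k$ private \emph{feeders}, and each guard has
$k-1$. A feeder has one arc, which leads to its hub or guard.
\item There are $k-6$ \emph{universal} vertices with arcs to all tests.
\item Each option of row $i$ is a vertex. It has arcs to the guard of
row $i$, to the row guard and row test of each port it selects, and to
all pair tests with row $i$. Column options have the corresponding
arcs, including arcs to both column tests of each selected port.
\end{itemize}
Options cost one and all other vertices of $D$ cost zero.

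Now add a directed cycle $S$ on $k+1$ new vertices, a vertex $o$, and
a sink $o'$. Add arcs from each vertex of $S$ to $o$, and from $o$ to
$o'$ and to every vertex of $D$. The sink $o'$ costs $2m+1$ and the
other new vertices cost zero. Give every nonsink a self-loop. The only
source component is $S$. By Lemma~\ref{lem:paths},
\[
 2m+1\le d=O(m^2\lambda+m^3)=O(N/\log N),\qquad n=2^{o(N)}.
\]
We claim that there is a $k$-robust placement of cost at most $2m$ if
and only if there is a consistent choice.

\paragraph{Reduction to a Hall condition.}
We may restrict attention to placements that contain every vertex of
cost zero and omit $o'$. Such a placement protects $S$. After any
permitted failure there is a path to $o'$ from a survivor in
$S\cup\{o\}$, and every such path uses $o$. The paths to the other
sinks must therefore lie in $D$.

A guard and its feeders can all fail together, so every guard needs a
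purchased option as an in-neighbor. Within the budget, this forces
exactly one option for each row and column. It also forces each port
to be selected by a row and by a column. Since each block has $m$
ports, the choice is covering. Fix any covering choice from now on.

A failure of a guard and all its feeders removes nothing else, and an
option repairs it. After any other permitted failure, every guard and
every hub either survives or has a surviving feeder. The survivors
then span exactly when the failed tests can be matched to distinct
in-neighbors among the hubs, the surviving purchased options, and the
surviving universal vertices.

For a set $U$ of tests, let $\eta(U)$ count the hubs and $\theta(U)$
the purchased options that have an arc into $U$. The placement fails
to be robust exactly when some $U$ satisfies
\begin{equation}\label{eq:hall}
 |U|>\eta(U)\qquad\text{and}\qquad\eta(U)+\theta(U)\le5.
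\end{equation}
Indeed, if no matching exists, Hall's theorem gives a set $U$ of failed
tests with fewer than $|U|$ available in-neighbors. All hubs are
available, so $\eta(U)<|U|$. At most $k-|U|$ other vertices fail, so
$\eta(U)+\theta(U)+(k-6)<k$. Conversely, given~\eqref{eq:hall}, fail
$\eta(U)+1$ tests of $U$, the $\theta(U)$ options, and all universal
vertices. These are at most $k$ failures, and only $\eta(U)$ hubs can
serve the failed tests.

\paragraph{The possible violations.}
Let $U\ne\varnothing$ have $\eta(U)+\theta(U)\le5$. Its in-neighbors
include the global hub, a shift hub, and an option. They therefore
include at most two port hubs.

If there is no port hub, $U$ consists of pair tests. Each is determined
by a shift hub, a row option, and a column option. At most four
vertices of these three kinds are present, so $|U|\le2\le\eta(U)$.

If there are two port hubs, then $\eta(U)=4$ and $\theta(U)=1$. Thus
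$U$ contains only row tests or only column tests of the two ports, and
$|U|\le4=\eta(U)$.

Suppose finally that there is one port hub, for a port of shift $s$.
Then $\eta(U)\ge3$, so $|U|>\eta(U)$ requires a pair test. This forces
$\theta(U)=2$ and $\eta(U)=3$. Consequently $U$ consists of a single
pair test $(s,i,j)$ and all three tests of the port, and the port is
selected by row $i$ and by column $j\ne i+s$. Conversely, any port
selected in this way gives four tests satisfying~\eqref{eq:hall}.
Hence a covering choice gives a robust placement exactly when it is
consistent. This proves the claim.

\paragraph{Running time.}
We have $d\log d\le CN$ for an absolute constant $C$. Running the
supposed algorithm once for each decoder decides the formula in
$2^{(C\varepsilon+o(1))N}$ time. This contradicts ETH for
$\varepsilon=\varepsilon_0/(2C)$.
\end{proof}

\section{A lower bound for represented matroids}\label{sec:lower-linear}
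In this section all elements are vulnerable. We regard them as linear
forms on $K^r$. The \emph{weight} of $v\in K^r$ with respect to a set
$P$ is the number of forms in $P$ that are nonzero at $v$. A set of
forms spans exactly when it has no common nonzero root. Thus $P$ is
resilient if and only if every nonzero vector has weight greater than
$k$.

We will encode each possible disagreement in~\eqref{eq:agree} by a
vector that has weight $k$ when the disagreement occurs. Differences
of these vectors must have larger weight, and the following code
ensures this.

\subsection{A dense coset of a BCH code}
\begin{lemma}\label{lem:bch}
Fix positive integers $t$ and $c$, and put $g=t+c+1$. For every
sufficiently large power of two $Q$, one can construct in time
polynomial in $Q$ binary vectors $\mathbf h_a$ indexed by
$a\in\F_Q\setminus\{0\}$, a binary vector $\mathbf s$, and disjoint
index sets $\Gamma_1,\ldots,\Gamma_g$ of total size at most $Q/2$,
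with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Any $2t$ of the vectors $\mathbf h_a$ are linearly independent.
\item For every set $Y$ of $c$ indices there are $a_l\in\Gamma_l$ with
$\sum_{a\in Y}\mathbf h_a+\sum_{l=1}^g\mathbf h_{a_l}=\mathbf s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Implied constants may depend on $t$ and $c$. Take
$\mathbf h_a=(a,a^3,\ldots,a^{2t-1})\in\F_Q^t$, written in binary.
Property~(i) is the BCH bound. Indeed, if these power sums vanish on a
set of at most $2t$ nonzero elements, then by squaring so do all power
sums of orders $1,\ldots,2t$, and a Vandermonde determinant shows that
the set is empty.

Fix $j$ with $2^j\ge4g$ and a surjective $\F_2$-linear map
$\pi\colon\F_Q\to\F_2^j$. For $g$ distinct vectors $v_l\in\F_2^j$ put
$\Gamma_l=\{a\ne0:\pi(a^{2t+1})=v_l\}$. Write
$\psi(y)=(-1)^{\Tr y}$. Weil's bound~\cite[Theorem~5.38]{LN} states
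that
\[
 \Bigl|\sum_{a\in\F_Q}\psi(f(a))\Bigr|\le(\deg f-1)\sqrt Q
\]
for every polynomial $f$ over $\F_Q$ of odd degree. For $a\ne0$, the
indicator of $\Gamma_l$ is the average of $2^j$ functions
$\pm\psi(\xi a^{2t+1})$. One of them is the constant $1$, and the
others have $\xi\ne0$. Hence $|\Gamma_l|=2^{-j}Q+O(\sqrt Q)$, which
gives the bound on the total size.

For an additive character $\chi$ of $\F_Q^t$, let $e_l(\chi)$ be the
average of $\chi(\mathbf h_a)$ over $a\in\Gamma_l$. If $\chi$ is
nontrivial, then $\chi(\mathbf h_a)=\psi(f(a))$ for a nonzero
polynomial $f$ whose terms have odd degree less than $2t$. Each
polynomial $f(a)+\xi a^{2t+1}$ then has odd degree, so
$|e_l(\chi)|=O(Q^{-1/2})$.

Choose $a_l\in\Gamma_l$ independently and uniformly. By~(i), the sum of
the first $t$ vectors $\mathbf h_{a_l}$ determines $a_1,\ldots,a_t$.
Parseval's identity therefore gives
\[
 \sum_\chi\prod_{l\le t}e_l(\chi)^2
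 =\frac{Q^t}{|\Gamma_1|\cdots|\Gamma_t|}=O(1).
\]
Let $\varphi$ be the distribution of the sum of all $g$ vectors. The
remaining $c+1$ factors yield
\[
 Q^t\sum_{y\in\F_Q^t}\bigl(\varphi(y)-Q^{-t}\bigr)^2
 =\sum_{\chi\ne1}\prod_{l\le g}e_l(\chi)^2=O(Q^{-c-1}).
\]
The left side is at least the fraction of vectors $y$ with
$\varphi(y)=0$. There are at most $Q^c$ sets $Y$, so a uniform
$\mathbf s\in\F_Q^t$ violates~(ii) with probability $O(1/Q)$.
Exhaustive search finds a suitable $\mathbf s$ in polynomial time.
\end{proof}

\subsection{Testing agreement with long words}
\begin{theorem}\label{thm:lower-linear}
Assume ETH. There is an $\varepsilon>0$ such that, for every function
$f$, Problem~\ref{prob:linear} over finite fields of characteristic two
cannot be solved in
$f(k)\,2^{\varepsilon k^2r\log r}\poly(n,\ell)$ time, where the
polynomial is independent of $k$. This holds even if there are no
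groups, all elements are vulnerable, and every cost is $0$ or $1$.
\end{theorem}
\begin{proof}
Fix an integer $m$, to be chosen at the end, and put
\[
 t=6m+2,\qquad c=m+2,\qquad g=t+c+1=7m+5,\qquad k=2t=12m+4.
\]
Apply Lemma~\ref{lem:agreement} to a sparse formula with $N$ variables,
where $N$ is large in terms of $m$. A \emph{digit} now has
$\mu=\lfloor\frac14\log N\rfloor$ bits, and a \emph{word} has $m$
digits. After padding, each cell has $\lambda=\lceil L/(m\mu)\rceil$
words. We write $x(j)_h$ for word $h$ of $x(j)$. Apply
Lemma~\ref{lem:bch} with the least power of two $Q\ge4m\lambda$.

\paragraph{Coordinates.}
There is one \emph{guard} coordinate for each row and each column. The
other coordinates form $m+2+g=8m+7$ classes:
\begin{itemize}[leftmargin=*]
\item one class of \emph{addresses} $(s,h)$, where $s$ is a shift and
$h$ is a word position;
\item one class of \emph{selectors} $(i,D)$, where $i\in\Z_m$ and
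$\varnothing\ne D\subseteq\{1,\ldots,m\}$;
\item for each digit position $l$, a class of triples $(l,a,a')$, where
$a$ and $a'$ are digits;
\item the $g$ classes $\Gamma_1,\ldots,\Gamma_g$.
\end{itemize}
The first $m+2$ classes have at most $m\lambda+m2^m+m\sqrt N<Q/2$
coordinates in total. Identify them with distinct nonzero elements of
$\F_Q$ outside the sets $\Gamma_l$. Every nonguard coordinate $z$ then
has a vector $\mathbf h_z$. Let $r$ be the total number of coordinates.

Let $K$ be a field with $2^{m+m\mu}$ elements, and identify its
additive group with bit strings. For $i\in\Z_m$ and a word $w$, let
$\langle i,w\rangle\in K$ be the $i$th unit vector of length $m$,
called the \emph{tag}, followed by $w$. Define two linear forms
$\gamma$ and $\gamma'$ on $K^r$. In both, the coefficient of the
selector $(i,D)$ is $\langle i,0\rangle$. The coefficient of
$(l,a,a')$ in $\gamma$ is the string with $a$ in digit position $l$
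and zeros elsewhere. In $\gamma'$ it is the same with $a'$ in place of
$a$. All other coefficients are zero.

\paragraph{Elements.}
The elements of cost zero include copies of the coordinate forms:
$k$ for each guard, $2m$ for each address, and one for every other
coordinate. In particular, the matroid has rank $r$. Write $\nu(v)$ for
the sum of the address coordinates of $v$, and consider the homogeneous
linear equations
\begin{align}
 \sum_{z\in C}v_z&=\nu(v)&&\text{for each class }C,\label{eq:class}\\
 \sum_{z\text{ not a guard}}v_z\mathbf h_z&=\nu(v)\,\mathbf s,
   \label{eq:code}\\
 \sum_{a\ne a'}v_{(l,a,a')}&=\sum_{i}\sum_{D\ni l}v_{(i,D)}
   &&\text{for }1\le l\le m.\label{eq:select}
\end{align}
In~\eqref{eq:code} the binary entries are viewed in $K$. For each
scalar equation, add $k+1$ copies of its defining form at cost zero.
The elements of cost one are the forms
\begin{align*}
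 &v_{\text{guard of row }i}+\gamma(v)
   +\sum_{s,h}\langle i,\,x(i+s)_h\rangle\,v_{(s,h)}
   &&(x\in\mathcal A_i),\\
 &v_{\text{guard of column }j}+\gamma'(v)
   +\sum_{s,h}\langle j-s,\,y(j-s)_h\rangle\,v_{(s,h)}
   &&(y\in\mathcal B_j).
\end{align*}
The budget is $2m$.

We may assume that a solution contains all elements of cost zero. The
unit vector of a guard has weight $k$ unless a form from its list is
purchased. A resilient set within the budget therefore chooses exactly
one $x_i$ for each row and one $y_j$ for each column. We show that such
a choice is resilient if and only if it satisfies~\eqref{eq:agree}.

\paragraph{A vector of small weight gives a disagreement.}
Let $v\ne0$ have weight at most $k$. Then $v$
satisfies~\eqref{eq:class}--\eqref{eq:select}. A nonzero guard
coordinate would contribute $k$ to the weight and force all other
coordinates to vanish. The purchased form of its list would then raise
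the weight to $k+1$. Thus all guard coordinates vanish.

The vector $v$ has at most $k=2t$ nonzero coordinates. Linear
independence of binary vectors persists over $K$, so~\eqref{eq:code}
and Lemma~\ref{lem:bch}(i) give $\nu(v)\ne0$. Scale $v$ so that
$\nu(v)=1$. By~\eqref{eq:class}, each class has a nonzero coordinate.
The coordinate forms therefore contribute at least
\[
 2m+(8m+6)=k-(2m-2)
\]
to the weight. A second nonzero address would add $2m$, so exactly one
address $(s,h)$ is nonzero, and its value is $1$.

The purchased row forms now take the values
$\gamma(v)+\langle i,x_i(i+s)_h\rangle$. The tags are distinct, so at
most one of these values is zero. The same holds for the column forms.
Together they contribute at least $2m-2$, and hence both estimates are
equalities. Each class has exactly one nonzero coordinate, equal to
$1$, and one row form and one column form vanish.

Let $(i,D)$ and $(l,w_l,w'_l)$, $1\le l\le m$, be the nonzero selector
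and digit coordinates. Then $\gamma(v)=\langle i,w\rangle$ and
$\gamma'(v)=\langle i,w'\rangle$. Since $D\ne\varnothing$,
equation~\eqref{eq:select} gives $w\ne w'$. The tags show that the
vanishing forms belong to row $i$ and column $i+s$. Consequently
\[
 x_i(i+s)_h=w\ne w'=y_{i+s}(i)_h.
\]

\paragraph{A disagreement gives a vector of small weight.}
Suppose that the last display holds for some $i,s,h$. Let $D$ be the
set of digit positions at which $w$ and $w'$ differ. Let $Y$ consist of
the $c$ coordinates $(s,h)$, $(i,D)$, and $(l,w_l,w'_l)$ for
$1\le l\le m$. Choose $a_1,\ldots,a_g$ by Lemma~\ref{lem:bch}(ii). The
indicator vector of $Y\cup\{a_1,\ldots,a_g\}$
satisfies~\eqref{eq:class}--\eqref{eq:select}, and the forms of row $i$
and column $i+s$ vanish on it. Its weight is $k$, so the choice is not
resilient.

\paragraph{Running time.}
For $N$ large in terms of $m$, we have
$r\le Q+2m=O(N/(m^2\log N))$ with an absolute implied constant. Since
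$k\le16m$, it follows that $k^2r\log r\le CN$ for an absolute constant
$C$. The code and the field are constructed in time polynomial in $N$
for fixed $m$. The whole instance is thus constructed in $2^{O(N/m)}$
time, again with an absolute constant for large $N$. If the polynomial
in the supposed running time has degree $b\ge1$, the formula is decided
in $O(2^{(C\varepsilon+O(b/m))N})$ time. Taking
$\varepsilon=\varepsilon_0/(2C)$ and then $m$ large in terms of $b$
contradicts ETH.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}
Resilience is certified by a basis and the $kr$ entries of
$B^{-1}Z$, and the test on these entries has degree at most $(6r)^k$ in
each of them. Frobenius compression spends $O(k\log(r+1))$ in the
exponent for each entry. Theorem~\ref{thm:lower-linear} shows that,
under ETH, this count gives the true order of the exponent for weighted
represented matroids in characteristic two when $r$ is large relative
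to $k$. Under randomized ETH, weighted actuator placement has parameter
dependence $2^{\Theta(d\log d)}$ for every fixed $k\ge6$. As with the
earlier exact algorithms, the constants are large, and we make no claim
about practical running times.

Several cases are not settled here. For state graphs, we do not know
whether the logarithm is needed for $k\le5$ or for unit costs, or
whether the factor $k^2$ is needed. The matroids of
Section~\ref{sec:lower-linear} rely on algebraic coincidences that a
generic state pattern need not provide. The only random step in
Theorem~\ref{thm:control} is the choice of a representation, so a
deterministic polynomial-time representation in characteristic two
would derandomize it. Finally, our method needs a representation. It
does not remove the quadratic term in arbitrarily large
characteristic, or for rational matrices with arbitrarily long entries.

\begin{thebibliography}{99}\small
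\bibitem{BFGL} M. Bentert, F. V. Fomin, P. A. Golovach, and L. Morelle.
Fault-tolerant matroid bases. ESA 2025; arXiv:2506.22010.
\bibitem{EvenSet} A. Bhattacharyya, \'E. Bonnet, L. Egri, S. Ghoshal,
Karthik C. S., B. Lin, P. Manurangsi, and D. Marx. Parameterized
intractability of even set and shortest vector problem.
\emph{J. ACM} 68, 2021.
\bibitem{BCKN} H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof.
Deterministic single exponential time algorithms for connectivity
problems parameterized by treewidth. \emph{Inform. Comput.} 243, 2015.
\bibitem{CW} Q. Cheng and D. Wan. A deterministic reduction for the gap
minimum distance problem. \emph{IEEE Trans. Inform. Theory} 58, 2012.
\bibitem{Cygan} M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov,
I. Mihajlin, J. Pachocki, and A. Soca{\l}a. Tight lower bounds on graph
embedding problems. \emph{J. ACM} 64, 2017.
\bibitem{DMS} I. Dumer, D. Micciancio, and M. Sudan. Hardness of
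approximating the minimum distance of a linear code.
\emph{IEEE Trans. Inform. Theory} 49, 2003.
\bibitem{EKW} E. Eiben, T. Koana, and M. Wahlstr\"om. Determinantal
sieving. SODA 2024; arXiv:2304.02091.
\bibitem{FLPS} F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh.
Efficient computation of representative families with applications in
parameterized and exact algorithms. \emph{J. ACM} 63, 2016.
\bibitem{Glynn} D. G. Glynn. The modular counterparts of Cayley's
hyperdeterminants. \emph{Bull. Austral. Math. Soc.} 57, 1998.
\bibitem{HLLO} S. Hirahara, B. Lin, Y. Liu, and K. Ogitsuka.
Deterministic parameterized inapproximability of the shortest vector
and minimum distance problems. arXiv:2611.26273, 2026.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems
have strongly exponential complexity? \emph{J. Comput. System Sci.} 63,
2001.
\bibitem{Koutis} I. Koutis. Faster algebraic algorithms for path and
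packing problems. ICALP 2008.
\bibitem{KNS} M. Kundu, S. Nandi, and S. Saurabh. When elements fail:
weighted fault-tolerant matroid bases. arXiv:2611.16333, 2026.
\bibitem{Lenstra} H. Lenstra. The unit theorem for finite-dimensional
algebras. arXiv:1703.07273, 2017.
\bibitem{LN} R. Lidl and H. Niederreiter. \emph{Finite Fields}, 2nd ed.
Cambridge University Press, 1997.
\bibitem{Lin} C.-T. Lin. Structural controllability.
\emph{IEEE Trans. Automat. Control} 19, 1974.
\bibitem{vL} J. H. van Lint. \emph{Introduction to Coding Theory},
3rd ed. Springer, 1999.
\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of
faster SAT algorithms. SODA 2010.
\bibitem{PKA} S. Pequito, S. Kar, and A. P. Aguiar. A framework for
structural input/output and control configuration selection in
large-scale systems. \emph{IEEE Trans. Automat. Control} 61, 2016.
\bibitem{Schwartz} J. T. Schwartz. Fast probabilistic algorithms for
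verification of polynomial identities. \emph{J. ACM} 27, 1980.
\bibitem{Tovey} C. A. Tovey. A simplified NP-complete satisfiability
problem. \emph{Discrete Appl. Math.} 8, 1984.
\bibitem{WD} Q. Wang and D. Dong. Algorithms for robust dedicated
actuator placement. arXiv:2611.15205, 2026.
\bibitem{Williams} R. Williams. Finding paths of length $k$ in
$O^*(2^k)$ time. \emph{Inform. Process. Lett.} 109, 2009.
\end{thebibliography}
\end{document}
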